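# A Short Proof of Stability for Solid Harmonic Wavelet Scattering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof that finite depth, nonwindowed solid harmonic scattering in dimension $n\ge3$ is stable to deformations, under the original decay assumptions on the radial profiles. The proof also strengthens the result. For every Lipschitz displacement $\tau$ with $\|D\tau\|_\infty\le 1/2$, the scattering distance between $f\in\mathbf L^2$ and its deformation is at most $C\|D\tau\|_\infty\|f\|_2^2$, with no logarithm and no second derivative of $\tau$. The sum over scales is controlled by one telescoping series and the maximum principle.

## 1 General Notation

Throughout, $n\ge3$, and $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $n$. Function spaces are taken over $\mathbb R^n$, and $\mathbf H^1$ consists of the $\mathbf L^2$ functions with weak gradient in $\mathbf L^2$. Matrices carry the operator norm. For $\tau:\mathbb R^n\to\mathbb R^n$, put $L_\tau f(x)=f(x-\tau(x))$ and $\|\Delta\tau\|_\infty=\sup_{x,y}|\tau(x)-\tau(y)|$. We write $a\vee b$ for $\max\{a,b\}$. A countable family of functions $F=(F_i)$ has norm
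$$\|F\|_{\ell^2\mathbf L^2}=\|F_i\|_{\ell^2\mathbf L^2}:=\Big(\sum_i\|F_i\|_2^2\Big)^{1/2}.$$

## 2 Introduction

Mallat [10] introduced the scattering transform, a cascade of wavelet convolutions and moduli, and proved that it is stable to $C^2$ deformations. Chua, Hirn and Little [4] studied nonwindowed versions of finite depth. Solid harmonic wavelets give a rotation invariant version that is used in quantum chemistry [7]. The author of [1] defined a norm for this transform $S_2^k$ in dimension $n\ge3$. The main result there, Theorem 16, states that for $\tau\in C^2$ with $\|D\tau\|_\infty<\frac1{2n}$,
$$\|S_2^kf-S_2^kL_\tau f\|\le C\,K(\tau)\|f\|_2^2,\qquad K(\tau)=\|D\tau\|_\infty+\mu(\tau)^2, \tag{1}$$
where
$$\mu(\tau)=\|D\tau\|_\infty\Big(\log\frac{\|\Delta\tau\|_\infty}{\|D\tau\|_\infty}\vee1\Big)+\|D^2\tau\|_\infty .$$

The argument in [1] uses the stability theorem of [4]. It also retraces Mallat's bound $C\mu(\tau)$ for the commutator of the wavelet transform with $L_\tau$ [10, Lemma E.1]. That bound needs three ranges of scales, two kernel decompositions, second order Taylor expansions of $\tau$, and Cotlar's almost orthogonality lemma. Nicola and Trapasso [12] follow the same scheme to reach $\tau\in C^{1+\alpha}$.

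Lipschitz deformations have been treated in two nearby settings. Getter and Trapasso [9] use paradifferential methods for planar wave packets and Sobolev inputs. Chung [5] uses the $T(1)$ theorem for the first order part of the deformation error of one-dimensional dyadic shifts.

## 3 Our Contributions

Under the hypotheses of [1] on the wavelets, we prove (1) with $\|D\tau\|_\infty$ in place of $K(\tau)$, for every Lipschitz $\tau$ with $\|D\tau\|_\infty\le1/2$ (Theorem 7). All scales are treated alike. We use no earlier result on scattering, and no Fourier transform, almost orthogonality, maximal function, Carleson measure or $T(1)$ theorem.

Given a weight $w$, we smooth $f$ at scale $2^j$ by solving
$$wu_j-4^j\operatorname{div}\nabla u_j=f.$$
The proof rests on three facts:

1. The series $\sum_j4^j\|\nabla u_j\|_2^2$ is dominated by a telescoping series.
2. An integral operator $T_j$ at scale $2^j$ satisfies $T_jf=u_j\,T_jw$, up to an error of size $2^j\|\nabla u_j\|_2$.
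3. For $f\ge0$, lowering $w$ raises $u_j$.

Several ingredients are borrowed. The change of variables in the commutator and the passage from one layer to many follow Mallat [10]. Approximating $T_jf$ by a smoothed $f$ times the image of one test function is the device of Coifman and Meyer [6], which underlies the square function theorems of Christ and Journé [3] and Semmes [13]. For smooth wavelets, those theorems offer another route to our commutator bound, through Carleson measures. Resolvents adapted to the problem are familiar from the Kato problem [2], and weighted Laplacians of our type are studied in [11]. The energy that telescopes is a form of Peetre's $K$-functional. The simplification here is to let the smoothing depend on the weight, so that fact 3 replaces the whole Carleson measure step.

## 4 Background and Basic Properties

### 4.1 Wavelets and Solid Harmonic Wavelets

For each $\ell\ge1$, fix an $\mathbf L^2(\mathbb S^{n-1})$-orthonormal basis $\{Y_{\ell,m}\}_{m=1}^{N(n,\ell)}$ of the spherical harmonics of degree $\ell$. As in [1], the radial profiles $g_\ell$ are twice differentiable and satisfy
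$$|g_\ell(r)|\le\frac{A\ell^p}{(1+r)^{n+3}},\qquad |g_\ell'(r)|\le\frac{A\ell^p\,r}{(1+r)^{n+4}},\qquad |g_\ell''(r)|\le\frac{A\ell^p}{(1+r)^{n+3}} \tag{2}$$
for fixed $A>0$ and $p\ge0$. The solid harmonic wavelets and their dilations are
$$\psi_{\ell,m}(x)=g_\ell(|x|)\,Y_{\ell,m}(x/|x|),\qquad \psi_{j,\ell,m}(x)=2^{-nj}\psi_{\ell,m}(2^{-j}x).$$

Conditions (2) allow $g_\ell(0)\neq0$. In that case $\psi_{\ell,m}$ is discontinuous at the origin, and the bounds on its derivatives in [1, Lemma 6] fail near that point. We therefore use the singular majorant
$$\rho(z)=|z|^{-1}(1+|z|)^{-n},\qquad \rho_j(z)=2^{-nj}\rho(2^{-j}z),$$
which lies in $\mathbf L^1\cap\mathbf L^2$ because $n\ge3$.

Call $\psi:\mathbb R^n\setminus\{0\}\to\mathbb C$ a *$B$-wavelet* if it is bounded and twice differentiable, has integral zero, and satisfies
$$|z||\psi(z)|+(1+|z|^2)|\nabla\psi(z)|+|z||D^2\psi(z)|\le B\rho(z). \tag{3}$$
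For such a $\psi$, write $\psi_j(x)=2^{-nj}\psi(2^{-j}x)$ and $Z_jf=f*\psi_j$ for $j\in\mathbb Z$.

**Lemma 1.** *We have $N(n,\ell)\le(\ell+1)^n$. Under (2), each $\psi_{\ell,m}$ is a $B_\ell$-wavelet with $B_\ell\lesssim A\ell^{p+2+n/2}$.*

### 4.2 Weighted Smoothing

A *weight* is a measurable function with $4^{-n}\le w\le4^n$ almost everywhere. For real $f\in\mathbf L^2$ and $j\in\mathbb Z$, the Riesz representation theorem gives a unique real $u\in\mathbf H^1$ such that
$$\int wu\chi+4^j\int\nabla u\cdot\nabla\chi=\int f\chi\qquad\text{for all }\chi\in\mathbf H^1. \tag{4}$$
We denote it by $R_j^wf$. By linearity, $\chi$ may be complex.

**Lemma 2.** *Let $v,w$ be weights and let $f\in\mathbf L^2$ be real.*

*(a) We have $\sum_{j\in\mathbb Z}4^j\|\nabla R_j^wf\|_2^2\lesssim\|f\|_2^2$.*

*(b) If $f\ge0$ and $v\le w$, then $0\le R_j^wf\le R_j^vf$.*

**Lemma 3.** *For $j\in\mathbb Z$, let $T_jf(x)=\int\kappa_j(x,y)f(y)\,dy$ with $\kappa_j$ measurable. Suppose that for every $x$ we have $\kappa_j(x,\cdot)\in\mathbf L^1\cap\mathbf H^1$ and*
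$$2^{-j}|x-y|\,|\kappa_j(x,y)|+2^j|\nabla_y\kappa_j(x,y)|\le\beta\rho_j(x-y)\quad\text{for a.e. }y. \tag{5}$$
*Then for every weight $w$ and every real $f\in\mathbf L^2$,*
$$\|T_jf-(R_j^wf)(T_jw)\|_{\ell^2\mathbf L^2}\lesssim\beta\|f\|_2 .$$

**Corollary 4.** *For every $B$-wavelet and every weight $w$,*
$$\|Z_jf\|_{\ell^2\mathbf L^2}\lesssim B\|f\|_2\qquad\text{for all }f\in\mathbf L^2, \tag{6}$$
$$\|(R_j^wf)(Z_jw)\|_{\ell^2\mathbf L^2}\lesssim B\|f\|_2\qquad\text{for all real }f\in\mathbf L^2. \tag{7}$$

Inequality (6) is the usual Littlewood–Paley bound, and (7) is a variant of the classical paraproduct estimate.

## 5 Solid Harmonic Nonwindowed Scattering

### 5.1 The Transform and Its Norm

We recall the definitions of [1]. For $\vec j\in\mathbb Z^k$ and $\vec\ell\in\mathbb N^k$, where $\mathbb N=\{1,2,\dots\}$, set
$$\sigma_{j,\ell}f=\Big(\sum_{m=1}^{N(n,\ell)}|f*\psi_{j,\ell,m}|^2\Big)^{1/2},\qquad S_2^kf(\vec j,\vec\ell)=\|\sigma_{j_k,\ell_k}\cdots\sigma_{j_1,\ell_1}f\|_2^2 .$$
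An array $s$ indexed by $(\vec j,\vec\ell)$ has scattering norm
$$\|s\|=\sum_{\vec j,\vec\ell}2^{-(\ell_1+\dots+\ell_k)}|s(\vec j,\vec\ell)| .$$

### 5.2 The Norm is Finite

We collect one layer into the map $Uf=(2^{-\ell/2}\sigma_{j,\ell}f)_{j,\ell}$. On a family of functions, $U$ and $L_\tau$ act on each member separately. Since $\sigma_{j,\ell}$ is positively homogeneous, the member of $U^kf$ with index $q=(\vec j,\vec\ell)$ satisfies
$$\|(U^kf)_q\|_2^2=2^{-(\ell_1+\dots+\ell_k)}S_2^kf(q). \tag{8}$$

**Lemma 5.** *Under (2), there is a constant $M_0=M_0(n,A,p)$ such that*
$$\|Uf-Uh\|_{\ell^2\mathbf L^2}\le M_0\|f-h\|_2\qquad\text{for all }f,h\in\mathbf L^2.$$
*In particular, $\|S_2^kf\|\le M_0^{2k}\|f\|_2^2$.*

## 6 Stability Properties

Let $\tau$ be Lipschitz with $\varepsilon:=\|D\tau\|_\infty\le1/2$. Put $\varphi(x)=x-\tau(x)$ and $J=\det D\varphi$. By the contraction principle, $\varphi$ is a bi-Lipschitz bijection of $\mathbb R^n$, so the change of variables formula applies to it.

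The singular values of $D\varphi$ lie in $[1-\varepsilon,1+\varepsilon]$. Also $J>0$, since $I-sD\tau$ is invertible for $0\le s\le1$. Hence $(1-\varepsilon)^n\le J\le(1+\varepsilon)^n$ almost everywhere, and
$$2^{-n}\le J\le2^n,\qquad|J-1|\le2^n\varepsilon. \tag{9}$$
Since $\|h\|_2^2=\int J|L_\tau h|^2$, it follows that
$$\|L_\tau h\|_2^2\le2^n\|h\|_2^2,\qquad\big|\|L_\tau h\|_2^2-\|h\|_2^2\big|\le4^n\varepsilon\|h\|_2^2. \tag{10}$$

### 6.1 The Commutator Bound

**Theorem 6.** *Let $\psi$ be a $B$-wavelet and let $\tau$ be Lipschitz with $\|D\tau\|_\infty\le1/2$. Then for all $f\in\mathbf L^2$,*
$$\|L_\tau Z_jf-Z_jL_\tau f\|_{\ell^2\mathbf L^2}\lesssim B\|D\tau\|_\infty\|f\|_2 .$$

### 6.2 Lipschitz Continuity to Deformations

**Theorem 7.** *Let $n\ge3$ and assume (2). There is a constant $M=M(n,A,p)$ such that for every $k\ge1$, every $f\in\mathbf L^2$, and every Lipschitz $\tau$ with $\|D\tau\|_\infty\le1/2$,*
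$$\|S_2^kf-S_2^kL_\tau f\|\lesssim kM^{2k}\,\|D\tau\|_\infty\|f\|_2^2 .$$

Since $\|D\tau\|_\infty\le K(\tau)$, this proves (1), that is, Theorem 16 of [1]. The same holds if $\|D\tau\|_\infty<\frac1{2n}$ is read entrywise, because the operator norm is at most $n$ times the largest entry. Taking $\tau(x)=cx$ with $|c|\le1/2$ gives stability to dilations, which is proved separately in [1].

**Remark.** Inserting Mallat's bound in place of Theorem 6 would produce the first power of $\mu(\tau)$, whereas (1) contains its square. Indeed, $K(s\tau)=s\|D\tau\|_\infty+s^2\mu(\tau)^2$ for $s>0$. So (1) at full strength requires that $\|D\tau\|_\infty$ alone control the first order term, and Theorem 6 provides this.

## 7 Future Work

Our constant depends on the depth $k$, so the infinite depth estimate proposed in [12, (1.6)] is not settled here. The telescoping argument is specific to $\mathbf L^2$, and it would be useful to have a substitute for the $\mathbf L^q$ scattering norms of [4].

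## A Proof of Lemma 1

There are at most $(\ell+1)^n$ monomials of degree $\ell$, which bounds $N(n,\ell)$.

Let $P$ be the homogeneous harmonic polynomial that extends $Y_{\ell,m}$. Its mean over the sphere is $P(0)=0$, so $\int\psi_{\ell,m}=0$. For $|\omega|=1$, polar coordinates give
$$\int_{|x-\omega|<1/\ell}|P|^2\le\int_{|x|<1+1/\ell}|P|^2=\frac{(1+1/\ell)^{2\ell+n}}{2\ell+n}\lesssim1 .$$
The interior estimate for harmonic functions [8, §2.2, Theorem 7] states that $|D^aP(\omega)|\lesssim r^{-n-a}\int_{|x-\omega|<r}|P|$ for $a=0,1,2$. With $r=1/\ell$ and Cauchy–Schwarz, it gives $|D^aP(\omega)|\lesssim\ell^{a+n/2}$. Since $Y_{\ell,m}(x/|x|)=|x|^{-\ell}P(x)$, the product rule on the unit sphere and homogeneity yield
$$\big|D^a[Y_{\ell,m}(x/|x|)]\big|\lesssim\ell^{a+n/2}|x|^{-a}.$$

The Hessian of $g_\ell(|x|)$ has eigenvalues $g_\ell''(|x|)$ and $g_\ell'(|x|)/|x|$. So by (2), the derivatives of $g_\ell(|x|)$ of orders $0,1,2$ are bounded by $A\ell^p(1+|x|)^{-n-3}$. The product rule now gives
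$$|D^a\psi_{\ell,m}(x)|\lesssim A\ell^{p+2+n/2}\,|x|^{-a}(1+|x|)^{a-n-3},\qquad a=0,1,2 .$$
These three bounds imply boundedness and (3). ∎

## B Proof of Lemma 2

(a) Put $u_j=R_j^wf$, and for real $u\in\mathbf H^1$ let
$$E_j(u)=\int w\,(u-f/w)^2+4^j\int|\nabla u|^2 .$$
By (4), $E_j(u_j+\chi)=E_j(u_j)+\int w\chi^2+4^j\int|\nabla\chi|^2$ for real $\chi$, so $u_j$ minimizes $E_j$. The minimum $e_j$ satisfies $0\le e_j\le E_j(0)\le4^n\|f\|_2^2$. Moreover,
$$\tfrac34\,4^j\|\nabla u_j\|_2^2=E_j(u_j)-E_{j-1}(u_j)\le e_j-e_{j-1}.$$
Summing over $j$ proves (a).

(b) The function $\chi=\min(u_j,0)$ lies in $\mathbf H^1$ and has gradient $\mathbf 1_{\{u_j<0\}}\nabla u_j$. Testing (4) with it gives
$$\int w\chi^2+4^j\int|\nabla\chi|^2=\int f\chi\le0 .$$
So $\chi=0$. Thus $R_j^w$ preserves nonnegativity, and so does $R_j^v$. By (4),
$$R_j^vf-R_j^wf=R_j^w\big((w-v)R_j^vf\big)\ge0 .\qquad∎$$

## C Proofs of Lemma 3 and Corollary 4

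*Lemma 3.* Put $u_j=R_j^wf$. Take $\chi=\kappa_j(x,\cdot)$ in (4) and subtract $u_j(x)T_jw(x)$:
$$T_jf(x)-u_j(x)T_jw(x)=\int\kappa_j(x,y)w(y)\big(u_j(y)-u_j(x)\big)dy+4^j\int\nabla_y\kappa_j(x,y)\cdot\nabla u_j(y)\,dy .$$
By (5), the right side has modulus at most
$$\beta2^j\int\rho_j(h)\Big(4^n\frac{|u_j(x-h)-u_j(x)|}{|h|}+|\nabla u_j(x-h)|\Big)dh .$$
Every $u\in\mathbf H^1$ satisfies $\|u(\cdot-h)-u\|_2\le|h|\|\nabla u\|_2$. Minkowski's inequality therefore gives
$$\|T_jf-u_jT_jw\|_2\le(4^n+1)\|\rho\|_1\,\beta\,2^j\|\nabla u_j\|_2 .$$
Square, sum over $j$, and apply Lemma 2(a). ∎

*Corollary 4.* We use the following criterion here and in Appendix E. An $\mathbf L^2$ function that is locally Lipschitz away from one point, with pointwise gradient in $\mathbf L^2$, belongs to $\mathbf H^1$. This holds because one can integrate by parts along every line that misses the point.

By (3) and boundedness, $\psi$ thus lies in $\mathbf L^1\cap\mathbf H^1$, and the kernels $\psi_j(x-y)$ satisfy (5) with $\beta=B$. Lemma 3 gives
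$$\|Z_jf-(R_j^wf)(Z_jw)\|_{\ell^2\mathbf L^2}\lesssim B\|f\|_2 .$$
For $w=1$ we have $Z_jw=0$. This proves (6) for real $f$, and hence for complex $f$. For general $w$, the triangle inequality and (6) give (7). ∎

## D Proof of Lemma 5

The reverse triangle inequality in $\mathbb C^{N(n,\ell)}$ gives, pointwise,
$$|\sigma_{j,\ell}f-\sigma_{j,\ell}h|^2\le\sum_m|(f-h)*\psi_{j,\ell,m}|^2 .$$
By (6),
$$\|Uf-Uh\|_{\ell^2\mathbf L^2}^2\lesssim\Lambda\|f-h\|_2^2,\qquad\Lambda:=\sum_{\ell\ge1}2^{-\ell}N(n,\ell)B_\ell^2 ,$$
and Lemma 1 bounds $\Lambda$ in terms of $n,A,p$. Summing over members extends the inequality to families. Since $U0=0$, iteration and (8) give $\|S_2^kf\|=\|U^kf\|^2_{\ell^2\mathbf L^2}\le M_0^{2k}\|f\|_2^2$. ∎

## E Proof of Theorem 6

If $\varepsilon=0$, then $L_\tau$ is a translation and commutes with $Z_j$, so assume $\varepsilon>0$. By splitting the real and imaginary parts of $f$ into positive and negative parts, we may also assume $f\ge0$. Let $T_j$ have kernel
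$$\kappa_j(x,y)=\psi_j(\varphi(x)-\varphi(y))-\psi_j(x-y).$$

**The kernel satisfies (5) with $\beta\lesssim B\varepsilon$.** For $x\ne y$, put $z=2^{-j}(x-y)$ and $z'=2^{-j}(\varphi(x)-\varphi(y))$. Then $|z'-z|\le\varepsilon|z|$. Each point $\zeta$ of the segment from $z$ to $z'$ therefore has $|\zeta|\ge|z|/2$, and so $\rho(\zeta)\lesssim\rho(z)$. The chain rule, the mean value inequality and (3) give
$$2^{nj}|z|\,|\kappa_j(x,y)|=|z|\,|\psi(z')-\psi(z)|\le\varepsilon|z|^2\sup_\zeta|\nabla\psi(\zeta)|\lesssim B\varepsilon\rho(z)$$
and
$$\begin{aligned}2^{nj}2^j|\nabla_y\kappa_j(x,y)|&=\big|\nabla\psi(z)-\nabla\psi(z')+D\tau(y)^T\nabla\psi(z')\big|\\&\le\varepsilon|z|\sup_\zeta|D^2\psi(\zeta)|+\varepsilon|\nabla\psi(z')|\lesssim B\varepsilon\rho(z).\end{aligned}$$
This is (5). The function $\kappa_j(x,\cdot)$ is also bounded, is $O(|y|^{-n-2})$ at infinity, and is locally Lipschitz away from $x$. By the criterion in Appendix C, it lies in $\mathbf L^1\cap\mathbf H^1$.

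**Change of variables.** Put $F=J\,L_\tau f$. Then $F\ge0$ and $\|F\|_2\lesssim\|f\|_2$. Substituting $\varphi(y)$ for the integration variable gives
$$L_\tau Z_jf(x)=\int\psi_j(\varphi(x)-\varphi(y))F(y)\,dy=T_jF(x)+Z_jF(x).$$
The same computation for the constant function $1$ gives $0=T_jJ+Z_jJ$. By (9), $J$ is a weight, so we may write
$$L_\tau Z_jf-Z_jL_\tau f=Z_j\big((J-1)L_\tau f\big)+\Big[T_jF-(R_j^JF)(T_jJ)\Big]-(R_j^JF)(Z_jJ).$$

**The three terms.** We show that each has $\ell^2\mathbf L^2$ norm $\lesssim B\varepsilon\|f\|_2$. For the first, this follows from (6), (9) and (10). For the second, it is Lemma 3 with $w=J$.

For the third, we magnify the oscillation of $J$ by setting
$$v=4^{-n}\Big(2+\frac{J-1}{2^n\varepsilon}\Big).$$
By (9), $4^{-n}\le v\le3\cdot4^{-n}\le2^{-n}\le J$, so $v$ is a weight below $J$. Since $Z_j$ annihilates constants, $Z_jJ=8^n\varepsilon\,Z_jv$. Lemma 2(b) now gives the pointwise bound
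$$|(R_j^JF)(Z_jJ)|\le8^n\varepsilon\,|(R_j^vF)(Z_jv)| ,$$
and (7) with the weight $v$ finishes the proof. ∎

## F Proof of Theorem 7

Write $L=L_\tau$. The reverse triangle inequality gives, pointwise,
$$|\sigma_{j,\ell}Lh-L\sigma_{j,\ell}h|^2\le\sum_m|(Lh)*\psi_{j,\ell,m}-L(h*\psi_{j,\ell,m})|^2 .$$
So Theorem 6 yields $\|ULh-LUh\|_{\ell^2\mathbf L^2}^2\lesssim\Lambda\varepsilon^2\|h\|_2^2$, with $\Lambda$ as in Appendix D. Together with Lemma 5, this gives a constant $M=M(n,A,p)$ such that for all square summable families $F,G$ on a common index set,
$$\|UF-UG\|_{\ell^2\mathbf L^2}\le M\|F-G\|_{\ell^2\mathbf L^2},\qquad\|ULF-LUF\|_{\ell^2\mathbf L^2}\le M\varepsilon\|F\|_{\ell^2\mathbf L^2}.$$
In particular, $\|U^kh\|_{\ell^2\mathbf L^2}\le M^k\|h\|_2$.

Let $d_k=\|U^kLf-LU^kf\|_{\ell^2\mathbf L^2}$, so that $d_0=0$. Adding and subtracting $ULU^{k-1}f$ gives $d_k\le Md_{k-1}+M^k\varepsilon\|f\|_2$. Hence $d_k\le kM^k\varepsilon\|f\|_2$.

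Finally, take $F=U^kf$ and $G=U^kLf$. By (8), (10) and Cauchy–Schwarz,
$$\begin{aligned}\|S_2^kf-S_2^kLf\|&\le\sum_q\big|\|F_q\|_2^2-\|LF_q\|_2^2\big|+\sum_q\big|\|LF_q\|_2^2-\|G_q\|_2^2\big|\\&\le4^n\varepsilon\|F\|_{\ell^2\mathbf L^2}^2+d_k\big(\|LF\|_{\ell^2\mathbf L^2}+\|G\|_{\ell^2\mathbf L^2}\big)\\&\le\big(4^n+2^{n/2+1}k\big)M^{2k}\,\varepsilon\,\|f\|_2^2 .\qquad∎\end{aligned}$$
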